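# The Dimension–Regret Trade-off of Convex Calibrated Surrogate Losses for Classification with Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Bao and An [2026] proved that $K$-class classification with rejection (CwR) at a cost $c\in(0,0.5)$ has a convex calibrated surrogate loss of dimension 2, and that 2 is minimal. Calibration alone does not say how much target regret a given surrogate regret can cause. We determine how this quantity grows with $K$ in every dimension. Among $d$-dimensional convex losses with values in $[0,1]$, the best constant in a linear regret bound is $K^{1/(d-1)+o(1)}$ for each fixed $d\ge2$. Consequently, the minimal dimension that permits a constant $O(K^a)$ is exactly $1+\lceil 1/a\rceil$, for every $a>0$. The known value 2 is the case $a\ge1$. The upper bound is attained by an explicit polyhedral loss. The lower bound holds for all convex losses, all links and all costs. For the boundary cost $c=0.5$, we determine the minimal dimension up to a constant factor.

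## 1 Introduction

In classification with rejection (CwR), a classifier either predicts one of $K$ labels and pays 1 for a mistake, or abstains and pays $c$. Such classifiers are usually trained by minimizing a convex surrogate loss of $d$ real scores. A small $d$ is desirable when $K$ is large.

For $c\le0.5$, the binary encoded predictions (BEP) loss has dimension $\lceil\log_2K\rceil$ [Ramaswamy et al., 2018]. Cao et al. [2026] lowered the dimension to the optimal value 2 for $c<0.5$, and to 4 for $c=0.5$. They also observed that their losses satisfy linear regret bounds, without quantifying the constant. This constant matters, since it multiplies every statistical or optimization error. For BEP it does not grow with $K$. This leaves open what the reduction in dimension costs, and what can be achieved between the two extremes.

We answer both questions for $c<0.5$. Let $\kappa_d(K,c)$ be the best regret constant of a $d$-dimensional convex loss with values in $[0,1]$. In Section 3, we construct a loss that shows $\kappa_d(K,c)=O(K^{1/(d-1)})$. Thus a third score already lowers the constant from order $K$ to order $\sqrt K$. In Section 4, we prove that the exponent $1/(d-1)$ is optimal in every dimension. This lower bound is our main technical contribution, as a volume argument gives only $1/d$. Together, the bounds give the exact minimal dimension under every polynomial budget for the regret constant (Corollary 10). In Section 5, we treat $c=0.5$ by a different construction. Table 1 summarizes the results for $c<0.5$.

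| Dimension | Earlier work | $\kappa_d(K,c)$ |
|---|---|---|
| $d=2$ | calibrated loss [Cao et al., 2026] | $K^{1+o(1)}$ |
| fixed $d\ge3$ | | $K^{1/(d-1)+o(1)}$ |
| $d(d-1)\ge\ln K$ | BEP, at $d=\lceil\log_2K\rceil$ | $\Theta(K^{1/d})$ |

Table 1: The optimal regret constant for a fixed cost $c\in(0,0.5)$.

**Related work.** The closest work is Cao et al. [2026]. The loss in Section 3 extends theirs from a line to a grid, and the idea of combining a median with a quantile of the error is theirs. Convex calibration dimension was introduced by Ramaswamy and Agarwal [2016]. Lower bounds on it appear there, in Finocchiaro et al. [2020, 2021], and recently in Zhang [2026]. These bounds concern the existence of a calibrated loss and do not constrain its regret constant. Frongillo and Waggoner [2021] proved that calibrated polyhedral losses always have linear regret bounds. Osokin et al. [2017] emphasized that the constants in such bounds are decisive for large label sets. Nueve et al. [2024] trade dimension against the set of distributions on which a loss is consistent, whereas we require consistency on all distributions.

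## 2 Preliminaries

Let $\mathcal Y=[K]$ with $K\ge2$, let $\Delta^K$ be the probability simplex, and let $e_y$ be the point mass at $y$. We write $(x)_+=\max\{x,0\}$. The Euclidean norm is $\|\cdot\|$, and its closed unit ball is $\mathbb B$.

### 2.1 Classification with Rejection and Calibrated Surrogate Losses

**Definition 1** (Zero-one-$c$ Loss). *Let $c\in(0,1)$, and let $\bot$ denote rejection. For $t,y\in\mathcal Y$, set $\ell_{01c}(t,y)=[\![t\ne y]\!]$ and $\ell_{01c}(\bot,y)=c$.*

The target regret of $t\in\mathcal Y\cup\{\bot\}$ at $\eta\in\Delta^K$ is
$$\mathrm{Reg}_{01c}(t,\eta)=\mathbb E_{Y\sim\eta}\,\ell_{01c}(t,Y)-\min\{c,\,1-\max_y\eta_y\}.$$

A $d$-dimensional convex surrogate is a function $L:\mathcal C\times\mathcal Y\to\mathbb R$, where $\mathcal C\subseteq\mathbb R^d$ is convex and each $L_y=L(\cdot,y)$ is convex and bounded below. Its risk and regret are
$$R_L(u,\eta)=\sum_y\eta_yL_y(u),\qquad \mathrm{Reg}_L(u,\eta)=R_L(u,\eta)-\inf_{v\in\mathcal C}R_L(v,\eta).$$
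A link is any map $\varphi:\mathcal C\to\mathcal Y\cup\{\bot\}$. The pair $(L,\varphi)$ is *calibrated* if, for each $\eta$, the surrogate regret is bounded away from zero on the scores with positive target regret. We do not assume that $L$ is continuous or that the infima are attained.

### 2.2 Regret Constants

Multiplying $L$ by a large number makes any regret constant small, so a scale must be fixed. We use losses with values in $[0,1]$. Theorem 4 also covers unbounded losses.

**Definition 2** (Optimal Regret Constant). *Let $\kappa_d(K,c)$ be the infimum of all $\kappa$ for which some $d$-dimensional convex surrogate $L$ with values in $[0,1]$ and some link $\varphi$ satisfy*
$$\mathrm{Reg}_{01c}(\varphi(u),\eta)\le\kappa\,\mathrm{Reg}_L(u,\eta)\qquad\text{for all }u\in\mathcal C,\ \eta\in\Delta^K.\tag{1}$$

Inequality (1) implies calibration. Averaging it over the features gives the same inequality for excess risks.

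## 3 Convex Calibrated Surrogate Losses in Every Dimension when $c<0.5$

### 3.1 Surrogate Loss Construction

Fix $d\ge2$ and let $n=\lceil K^{1/(d-1)}\rceil$. Assign distinct points $a_y\in\{0,\dots,n-1\}^{d-1}$ to the labels. On $\mathcal C=[0,n-1]^{d-1}\times[0,\frac12]$, define
$$L((\theta,r),y)=cr+\big(\|\theta-a_y\|_\infty-r\big)_++\frac{\|\theta-a_y\|_\infty}{1-2c}.\tag{2}$$
The link $\varphi$ rejects if $r>\frac14$. Otherwise it returns a label $y$ that minimizes $\|\theta-a_y\|_\infty$. The loss is convex and polyhedral. For $d=2$, it is a multiple of a loss in the family of Cao et al. [2026, Eq. (5)].

### 3.2 Regret Analysis

**Theorem 3.** *Let $c\in(0,0.5)$ and $d\ge2$. The loss (2) and its link satisfy $\mathrm{Reg}_{01c}(\varphi(u),\eta)\le4\,\mathrm{Reg}_L(u,\eta)$ for all $u$ and $\eta$. Consequently,*
$$\kappa_d(K,c)\le\frac{8}{1-2c}\,K^{1/(d-1)}.$$

The proof is in Appendix A. The construction spends $d-1$ scores on locating a label and one on deciding whether to accept it. We next show that no convex loss can use all $d$ scores to locate labels, as far as the exponent is concerned.

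## 4 A Matching Lower Bound for All Convex Surrogate Losses

Throughout this section, $c\in(0,1)$ is arbitrary, $b=c/3$, and $\varepsilon_c=\min\{c/3,1-c\}$. The proofs are in Appendix B.

**Theorem 4.** *For $d\ge2$ and $s>d-1$, there is a constant $A=A(c,d,s)$ with the following property. Let $L$ be a $d$-dimensional convex surrogate, $\varphi$ a link, and $\delta>0$. Suppose that for all $u$ and $\eta$,*
$$\mathrm{Reg}_L(u,\eta)<2\delta\quad\Longrightarrow\quad\mathrm{Reg}_{01c}(\varphi(u),\eta)<\varepsilon_c.\tag{3}$$
*Choose any scores $u_y$ with $\mathrm{Reg}_L(u_y,e_y)<\delta$, and put $\rho=\max_{y,z}\mathrm{Reg}_L(u_y,e_z)/\delta$. Then $K\le\min\{\rho^d,A\rho^s\}$.*

The number $\rho$ compares the surrogate cost of a confident mistake with the surrogate accuracy needed for a constant target accuracy. It is invariant under scaling. Since (3) involves a single level of accuracy, the theorem applies to nonlinear regret bounds too.

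We now describe the steps of the proof. After shifting and scaling, assume that $\inf L_y=0$ for all $y$ and that $\delta=1$.

### 4.1 Packing and Descent

The *spread* of a nonempty set $I\subseteq\mathcal Y$ is $\max_{y,z\in I}L_z(u_y)$. Fix a set $I$ of spread at most $\rho$, where now $\rho\ge1$ is arbitrary. Let $P=\mathrm{conv}\{u_y:y\in I\}$. By convexity, $0\le L_z\le\rho$ on $P$ for $z\in I$. For $y\in I$, define
$$X_y=\{u\in\mathcal C:\ \mathrm{Reg}_L(u,\eta)<1\text{ for some }\eta\text{ supported on }I\text{ with }\eta_y\ge1-b\}.$$

**Lemma 5** (Packing). *The set $X_y$ is connected and contains $u_y$. Let $t=1/\rho$. For every $p\in X_y\cap P$, the link equals $y$ on $(1-t)p+tP$. In particular, $|I|\le\rho^{\dim P}$.*

Packing a body with its own homothets is a classical device, used for example by Danzer and Grünbaum [1962]. It gives the exponent $d$. To remove one dimension, we use the fact that $u_y$ must be a poor score whenever $\eta_y=0$.

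**Lemma 6** (Descent). *For every $y$, there is a unit vector $w_y$ such that $L_z(u_y+\tau w_y)\ge L_z(u_y)$ for all $z\ne y$ and all $\tau\ge0$ with $u_y+\tau w_y\in\mathcal C$.*

### 4.2 Wide and Narrow Labels

Suppose that $\dim P=d$. By John's theorem [John, 1948], we may choose affine coordinates in which $\mathbb B\subseteq P\subseteq d\mathbb B$. Define the *depth* of $u\in P$ as $h(u)=1-\min\{\alpha\ge0:u\in\alpha P\}$. Given $\epsilon\in(0,1)$, call $y\in I$ *narrow* if $\|u-u_y\|<\epsilon h(u_y)$ for all $u\in X_y$, and *wide* otherwise.

**Lemma 7.** *If $\rho\ge2$, there are at most $20d^2\epsilon^{-1}\rho^{d-1}\ln(1+\rho)$ wide labels. Every narrow label $y$ satisfies*
$$L_z(u_y)\le L_z(v)+L_y(v)/b+\epsilon\rho\qquad\text{for all }z\in I,\ v\in\mathcal C.\tag{4}$$

### 4.3 Covering the Narrow Labels

The key step splits the narrow labels into groups of much smaller spread. Properties (P1)–(P3) below will hold for $f_y=L_y/\rho$.

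**Proposition 8** (Covering). *For $d\ge2$, $b\in(0,1)$ and $s>d-1$, there is $\epsilon\in(0,\frac12]$ with the following property. Let $P$ be compact and convex with $\mathbb B\subseteq P\subseteq d\mathbb B$. For $y$ in a finite set $J$, let $u_y\in P$, let $w_y$ be a unit vector, and let $f_y:P\to[0,1]$ be convex. Suppose that for all $y,z\in J$:*

- *(P1) $f_y(u_y)\le\epsilon$;*
- *(P2) $f_z(u_y)\le f_z(v)+f_y(v)/b+\epsilon$ for all $v\in P$;*
- *(P3) $f_z(u_y)\le f_z(u_y+\tau w_y)+\epsilon$ for all $\tau\ge0$ with $u_y+\tau w_y\in P$.*

*Then $J$ is a finite union of sets $J_i$, and there are numbers $r_i\ge\epsilon$ with $\sum_ir_i^s\le\frac12$, such that $f_z(u_y)\le r_i$ for all $y,z\in J_i$.*

The proof lets $\epsilon\to0$ and examines the convex hull of the gradients of the limiting losses at each limiting score. If the origin is outside the relative interior of this hull, the score is the apex of a cone that contains no other interior score. Such points lie on Lipschitz hypersurfaces. If the origin is in the relative interior, (P3) forces the hull to have dimension at most $d-1$. All the losses are then controlled by $d-1$ differences of fixed losses.

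Theorem 4 follows by applying Lemma 7 and Proposition 8 again within each group, with new affine coordinates each time.

### 4.4 The Optimal Exponent and the Minimal Dimension

**Corollary 9.** *Let $c\in(0,0.5)$. For each fixed $d\ge2$,*
$$\kappa_d(K,c)=K^{1/(d-1)+o(1)}\qquad(K\to\infty).$$
*If $d\ge2$ and $d(d-1)\ge\ln K$, then $\kappa_d(K,c)=\Theta(K^{1/d})$, with constants that depend only on $c$. Both lower bounds hold for every $c\in(0,1)$.*

**Corollary 10.** *Let $c\in(0,0.5)$ and $a>0$. The smallest $d$ for which $\kappa_d(K,c)=O(K^a)$ as $K\to\infty$ is exactly $1+\lceil1/a\rceil$.*

For $a\ge1$, this is the dimension 2 of Cao et al. [2026, Corollary 15]. Their loss is therefore optimal in the plane up to a factor $K^{o(1)}$, and every budget $a<1$ requires more than two scores.

## 5 Convex Calibrated Surrogate Losses with Small Regret Constants when $c=0.5$

The bound of Theorem 3 diverges at $c=0.5$. Here we instead let two median problems compete. One uses Euclidean distances between the labels and stands for rejection. The other uses the same distances increased by a constant and stands for acceptance.

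Let $k\ge2$, $\sigma=K^{-1/(k-1)}$ and $\beta=\sigma^3/8$. Choose unit vectors $a_y\in\mathbb R^k$ with $D_{yz}:=\|a_y-a_z\|\ge\sigma$ for $y\ne z$. Define
$$N_y(x)=\max\Big\{\|x\|,\ \max_{z\ne y}\frac{D_{yz}+\beta}{D_{yz}^2}\langle a_z-a_y,x\rangle\Big\}.$$
On the convex set $\{(\alpha,p,q)\in\mathbb R^{1+2k}:\|p\|\le\alpha,\ \|q\|\le1-\alpha\}$, let
$$\widehat L((\alpha,p,q),y)=N_y(p-\alpha a_y)+\|q-(1-\alpha)a_y\|+(1-\alpha)\beta/2.\tag{5}$$
The link predicts $y$ if $\alpha\ge\frac12$ and $N_y(p/\alpha-a_y)\le\beta/4$. It rejects if there is no such $y$.

**Theorem 11.** *For $c=0.5$, the loss (5) is convex and calibrated, and it gives $\kappa_d(K,0.5)\le144\,K^{6/(d-3)}$ for every odd $d\ge5$. Hence the smallest $d$ with $\kappa_d(K,0.5)=O(K^a)$ lies between $1+\lceil1/a\rceil$ and $3+2\lceil3/a\rceil$.*

The proof is in Appendix C.

## 6 Conclusions

For CwR with $c<0.5$, the best regret constant in dimension $d$ is $K^{1/(d-1)+o(1)}$. This refines the minimal dimension 2 into the exact value $1+\lceil1/a\rceil$ for each regret budget $O(K^a)$. Two questions remain. First, the constant $A$ in Theorem 4 comes from a compactness argument and is not explicit, and we do not know whether the factor $K^{o(1)}$ can be removed. Second, for $c\ge0.5$ our lower bound holds, but we have not determined the exact exponent.

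## A Proof of Theorem 3

*Proof.* Write $\lambda=1/(1-2c)$, fix $\eta$, and abbreviate $R(\theta,r)=R_L((\theta,r),\eta)$.

Suppose first that $\eta_y\ge1-c$ for some $y$, so that $y$ is an optimal prediction. Let $D=\|\theta-a_y\|_\infty$. For $z\ne y$, we have $\|\theta-a_z\|_\infty\ge\|a_y-a_z\|_\infty-D$. Therefore
$$R(\theta,r)-R(a_y,0)\ge cr-(1-\eta_y)(D+r)+\lambda(2\eta_y-1)D\ge(\eta_y-1+c)\,r+(1-c)D.$$
If the link rejects, then $r>\frac14$ and the target regret is $\eta_y-1+c$. If it predicts a label other than $y$, then $D\ge\frac12$ and the target regret is at most 1. In both cases the target regret is at most four times the displayed bound.

Suppose next that $\max_z\eta_z<1-c$, so that rejection is optimal. If the link predicts $y$, the target regret is $1-\eta_y-c$. Moreover, $r\le\frac14$ and $\|\theta-a_z\|_\infty\ge\frac12$ for all $z\ne y$. Hence
$$R(\theta,r)-R(\theta,\tfrac12)\ge(\tfrac12-r)(1-\eta_y-c)\ge\tfrac14(1-\eta_y-c).$$

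Finally, $0\le L\le(1+\lambda)(n-1)\le2\lambda K^{1/(d-1)}$ on $\mathcal C$. Dividing $L$ by the last quantity proves the bound on $\kappa_d$. □

## B Proofs for Section 4

We keep the normalization $\inf L_y=0$ and $\delta=1$. If $\eta_y\ge1-b$, every report other than $y$ has target regret at least $\min\{c-b,1-2b\}\ge\varepsilon_c$. If $\eta_y=0$, the report $y$ has target regret at least $1-c\ge\varepsilon_c$. Thus, whenever $\mathrm{Reg}_L(u,\eta)<2$, condition (3) gives
$$\eta_y\ge1-b\ \Rightarrow\ \varphi(u)=y,\qquad\qquad\eta_y=0\ \Rightarrow\ \varphi(u)\ne y.\tag{6}$$
In particular, $\varphi(u_y)=y$, and $L_z(u_y)\ge2$ for $z\ne y$.

### B.1 Proof of Lemma 5

*Proof.* Taking $\eta=e_y$ shows that $u_y\in X_y$. The function $H(\eta)=\inf_uR_L(u,\eta)$ is concave and nonnegative. For every $\alpha\in(0,1)$, each $\eta'\in\Delta^K$ close enough to $\eta$ can be written as $(1-\alpha)\eta+\alpha\eta''$ with $\eta''\in\Delta^K$. Then $H(\eta')\ge(1-\alpha)H(\eta)$, so $H$ is lower semicontinuous.

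The sets $S_\eta=\{u:\mathrm{Reg}_L(u,\eta)<1\}$ are nonempty and convex. By semicontinuity, $S_{\eta'}$ meets $S_\eta$ for all $\eta'$ near $\eta$. The set $X_y$ is their union over a convex set of distributions, and is therefore connected.

Let $p\in X_y\cap P$, with witness $\eta$, and let $q\in P$. Then
$$R_L((1-t)p+tq,\eta)\le(1-t)R_L(p,\eta)+t\rho\le R_L(p,\eta)+1.$$
By (6), the link equals $y$ at $(1-t)p+tq$. Thus the sets $(1-t)u_y+tP$ for $y\in I$ are disjoint subsets of $P$. Each has a fraction $t^{\dim P}$ of the volume of $P$ in its affine hull. □

### B.2 Proof of Lemma 6

*Proof.* We claim that some $v\in\mathcal C$ satisfies $L_z(v)<L_z(u_y)$ for all $z\ne y$. Otherwise, the convex set $\{(L_z(v))_{z\ne y}:v\in\mathcal C\}+\mathbb R_{\ge0}^{K-1}$ is disjoint from the open orthant below $(L_z(u_y))_{z\ne y}$. A separating hyperplane has a nonzero, nonnegative normal. Normalizing it gives a distribution $\eta$ with $\eta_y=0$ and $\mathrm{Reg}_L(u_y,\eta)=0$. This contradicts (6), because $\varphi(u_y)=y$.

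Take $w_y=(u_y-v)/\|u_y-v\|$. For $z\ne y$, the function $L_z$ is larger at $u_y$ than at $v$. By convexity, it cannot decrease along the ray beyond $u_y$. □

### B.3 Proof of Lemma 7

*Proof.* Since $\mathbb B\subseteq P$, the depth $h$ is 1-Lipschitz, and $u+h(u)\mathbb B\subseteq P$ for $u\in P$. Let $t=1/\rho\le\frac12$. The points of depth at least $x$ form the set $(1-x)P$, so
$$\int_P\frac{du}{t+h(u)}=\mathrm{vol}(P)\int_0^1\frac{d\,(1-x)^{d-1}}{t+x}\,dx\le d\ln(1+\rho)\,\mathrm{vol}(P).\tag{7}$$

Let $y$ be wide, and put $h_y=h(u_y)$. Since $X_y$ is connected, it contains a point $p_j$ at distance $5dtj$ from $u_y$ for each integer $0\le j\le\epsilon h_y/(5dt)$. These points lie in $P$. Their number is at least
$$\max\Big\{1,\frac{\epsilon h_y}{5dt}\Big\}\ge\frac{\epsilon(h_y+5dt)}{10dt}.$$
The sets $(1-t)p_j+tP$ have diameter at most $2dt$, and any two differ by a translation of length at least $2.5dt$. Hence they are disjoint. Each lies within distance $2dt$ of its point $p_j$, so on all of them
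$$t+h(u)\le2h_y+3dt\le2(h_y+5dt).$$
Together they contribute at least $\epsilon t^{d-1}\mathrm{vol}(P)/(20d)$ to (7). By Lemma 5, the sets that belong to different labels are disjoint. This proves the first claim.

Let $y$ be narrow, $p\in X_y$ and $z\in I$. The point $q=u_y-(p-u_y)/\epsilon$ lies in $P$, and $u_y=(p+\epsilon q)/(1+\epsilon)$. Convexity and nonnegativity give $L_z(p)\ge L_z(u_y)-\epsilon\rho$. Therefore
$$L_y(p)+bL_z(p)\ge b\big(L_z(u_y)-\epsilon\rho\big).$$
The distribution $(e_y+be_z)/(1+b)$ gives mass at least $1-b$ to $y$. Hence $L_y+bL_z$ has the same infimum over $X_y$ as over $\mathcal C$. The last display thus holds with any $v\in\mathcal C$ in place of $p$, which is (4). □

### B.4 Proof of Proposition 8

We use two published facts about an open convex set $\Omega\subseteq\mathbb R^d$.

- The convex functions $\Omega\to[0,1]$ form a compact metrizable space $\mathrm{Cvx}(\Omega)$ under locally uniform convergence [Rockafellar, 1970, Theorem 10.9].
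- The points at which a finite convex function on $\Omega$ is not differentiable can be covered by countably many Lipschitz hypersurfaces [Zajíček, 1979]. In particular, they form a set of Hausdorff dimension at most $d-1$.

*Proof.* Suppose that the proposition fails. For each $n\ge2$, take a counterexample with $\epsilon=1/n$, body $P_n$ and index set $J_n$.

**Step 1: the limit.** Pass to a subsequence along which $P_n$ converges to a convex body $P$ in the Hausdorff metric, and let $\Omega=\operatorname{int}P$. Since $\mathbb B\subseteq P_n$, there are numbers $\theta_n\to1$ with $\theta_nP\subseteq P_n$. Represent $y\in J_n$ by the triple $(u_y,w_y,f_y(\theta_n\,\cdot))$ in the compact space
$$\mathcal K=d\mathbb B\times\mathbb S^{d-1}\times\mathrm{Cvx}(\Omega).$$
Along a further subsequence, these finite sets converge in the Hausdorff metric to a compact set $Z\subseteq\mathcal K$. Let $F$ be the set of third coordinates of $Z$.

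Every element of $Z$ is a limit of triples along this whole subsequence, so we can pass to the limit in (P1)–(P3). For $(u,w,f)\in Z$ with $u\in\Omega$, and for $g\in F$, we obtain
$$f(u)=0,\qquad g(u)\le g(v)+f(v)/b\quad(v\in\Omega),\qquad g(u)\le g(u+\tau w)\quad(\text{small }\tau\ge0).\tag{8}$$
The two inequalities remain true when $g$ is a convex combination of members of $F$.

**Step 2: a reduction.** For $r>0$, call an open set $U\subseteq\mathcal K$ *$r$-small* if, for all large $n$, we have $f_z(u_y)\le r$ whenever $y,z\in J_n$ are both represented in $U$. Call $T\subseteq Z$ *negligible* if it has countable covers by $r_i$-small sets with $\sum_ir_i^s$ arbitrarily small. A countable union of negligible sets is negligible.

It suffices to prove that $Z$ is negligible. Indeed, take a cover with $\sum_ir_i^s\le\frac12$ and pass to a finite subcover. For large $n$, this subcover contains all triples of $J_n$, and all its numbers $r_i$ exceed $1/n$. Then $J_n$ is not a counterexample.

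We use two criteria.

*(a) If the first coordinates of $T$ form a set of Hausdorff dimension at most $d-1$, then $T$ is negligible.*

To see this, let $y,z\in J_n$ and $t=\|u_y-u_z\|\le1$. The point $v=(1-t)u_z$ belongs to both $(1-t)u_z+t\mathbb B$ and $(1-t)u_y+t\mathbb B$. By (P1) and convexity, $f_y(v)$ and $f_z(v)$ are at most $t+1/n$. Now (P2) gives
$$f_z(u_y)\le M\big(\|u_y-u_z\|+1/n\big),\qquad M=2+1/b.$$
This inequality is trivial when $t>1$. Hence the triples whose first coordinate lies in a given open ball of radius $r$ form a $3Mr$-small set. Since $s>d-1$, claim (a) follows.

*(b) Suppose that the first coordinates of $T$ lie in a compact subset of $\Omega$. If $f'(u)\le r$ for all $(u,w,f),(u',w',f')\in T$, where $r>0$, then $T$ has a $2r$-small neighborhood.*

This holds because $\theta_n\to1$, and the evaluation map is uniformly continuous on $Q\times\mathrm{Cvx}(\Omega)$ for every compact $Q\subset\Omega$.

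**Step 3: gradients.** Let $F_0$ consist of the rational convex combinations of a countable dense subset of $F$. Call $u\in\Omega$ *regular* if every $g\in F_0$ is differentiable at $u$. The boundary of $P$ and the nonregular points form a set of Hausdorff dimension at most $d-1$. By (a), it remains to treat the triples $(u,w,f)\in Z$ with $u$ regular.

For such a triple, let $G(u)$ be the closure of $\{\nabla g(u):g\in F_0\}$. This set is convex. It is compact, since the gradients have norm at most $1/\mathrm{dist}(u,\partial P)$. Every $f'\in F$ has a subgradient at $u$ in $G(u)$: approximate $f'$ by members of $F_0$ and take a limit point of their gradients. By the last inequality of (8), $\langle\xi,w\rangle\ge0$ for all $\xi\in G(u)$. Thus $0\notin\operatorname{int}G(u)$.

**Step 4: the origin is outside the relative interior of $G(u)$.** Proper separation gives a unit vector $e$ such that $\langle\cdot,e\rangle$ is nonnegative on $G(u)$ and not identically zero there. Choose $g\in F_0$ with $\langle\nabla g(u),e\rangle>0$.

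Let $(u',w',f')\in Z$ with $u'\in\Omega$, and let $\xi'\in G(u)$ be a subgradient of $f'$ at $u$. Apply (8) to this second triple with $v=u$. Since $f'(u')=0$,
$$b\langle\nabla g(u),u'-u\rangle\le b\big(g(u')-g(u)\big)\le f'(u)\le-\langle\xi',u'-u\rangle.$$
So $u'-u$ has nonpositive inner product with $b\nabla g(u)+\xi'$. As $\xi'$ ranges over $G(u)$, these vectors are bounded, and their inner products with $e$ are at least $b\langle\nabla g(u),e\rangle>0$. Hence there is an open circular cone $\Gamma$ about $e$ such that $u+\Gamma$ contains no such $u'$.

After shrinking $\Gamma$, we may take it from a fixed countable family of open circular cones. If two points $u,u'$ are assigned the same cone, then neither $u'-u$ nor $u-u'$ lies in it. Thus $\|u-u'\|$ is at most a constant times the length of the projection of $u-u'$ orthogonal to the axis of the cone. The points assigned to one cone therefore form a Lipschitz image of a subset of $\mathbb R^{d-1}$. By (a), the triples in this case form a negligible set.

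**Step 5: the origin is in the relative interior of $G(u)$.** By Step 3, the span of $G(u)$ has dimension $k\le d-1$. Choose $g_0,\dots,g_k\in F_0$ whose gradients at $u$ are the vertices of a $k$-simplex with the origin in its relative interior. If $k=0$, any $g_0$ will do. Then there is an integer $m\ge1/\mathrm{dist}(u,\partial P)$ such that every $\xi\in G(u)$ can be written as
$$\xi=-\sum_{i=0}^k\mu_i\nabla g_i(u),\qquad0\le\mu_i\le m.$$
Consequently, $u$ minimizes some convex combination of the $g_i$ over $\Omega$. For every $f'\in F$, it also minimizes $f'+\sum_i\mu_ig_i$ for some $\mu_i\in[0,m]$.

Group the triples by the data $(g_0,\dots,g_k,m)$. There are countably many groups. Let $(u,w,f)$ and $(u',w',f')$ lie in one group, and put $\Delta_i=g_i(u')-g_i(u)$. The first minimality property, at $u$ and at $u'$, gives $\min_i\Delta_i\le0\le\max_i\Delta_i$. Hence $\max_i|\Delta_i|\le2\max_i|\Delta_i-\Delta_0|$. The second property gives
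$$f'(u)=f'(u)-f'(u')\le\sum_i\mu_i\Delta_i\le2dm\,\|\Psi(u)-\Psi(u')\|_\infty,$$
where $\Psi=(g_1-g_0,\dots,g_k-g_0)$ takes values in $[-1,1]^k$. For $k=0$, the right side is zero.

Divide $[-1,1]^k$ into cubes of side at most $r/(2dm)$. By (b), the group is covered by $O(r^{-k})$ sets that are $2r$-small. Since $k<s$, letting $r\to0$ shows that the group is negligible.

Steps 3–5 show that $Z$ is negligible, which completes the proof. □

### B.5 Proof of Theorem 4

*Proof.* Take $\epsilon$ from Proposition 8. Choose $A\ge\epsilon^{-d}$ so large that
$$20d^2\epsilon^{-1}\rho^{d-1}\ln(1+\rho)\le\tfrac12A\rho^s\qquad\text{for all }\rho\ge1.$$
We show that every set $I$ of spread at most $\rho$, with $\rho\ge1$, satisfies $|I|\le A\rho^s$. We prove this for $\rho\le2^{j/s}/\epsilon$ by induction on $j\ge0$. The case $j=0$ follows from Lemma 5.

For the inductive step, we may assume that $\rho>1/\epsilon\ge2$. If $\dim P<d$, Lemma 5 gives $|I|\le\rho^{d-1}$. Otherwise, use the coordinates of Section 4.2. By Lemma 7, at most $\frac12A\rho^s$ labels are wide.

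Let $J$ be the set of narrow labels, and let $f_y=L_y/\rho$ on $P$. Property (P1) holds because $L_y(u_y)<1$. Property (P2) is (4). Property (P3) follows from Lemma 6 when $z\ne y$, and from (P1) when $z=y$. Proposition 8 covers $J$ by sets of spread at most $r_i\rho$, where $1\le r_i\rho\le2^{-1/s}\rho$. By the inductive hypothesis,
$$|J|\le\sum_iA(r_i\rho)^s\le\tfrac12A\rho^s.$$
This completes the induction.

Apply the result and Lemma 5 to $I=\mathcal Y$, whose spread is at least 2. □

### B.6 Proofs of Corollaries 9 and 10

*Proof.* Suppose that $L$ has values in $[0,1]$ and satisfies (1). Then (3) holds with $\delta=\varepsilon_c/(2\kappa)$, and $\rho\le1/\delta$. Theorem 4 gives
$$\kappa_d(K,c)\ge\frac{\varepsilon_c}{2}\max\big\{K^{1/d},\,(K/A)^{1/s}\big\}\qquad\text{for every }s>d-1.$$
Together with Theorem 3, this determines the exponent for fixed $d$. If $d(d-1)\ge\ln K$, then $K^{1/(d-1)}\le eK^{1/d}$, which gives the second statement of Corollary 9.

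For $d\ge2$, Theorem 3 and Corollary 9 show that $\kappa_d(K,c)=O(K^a)$ if and only if $d-1\ge1/a$. It remains to exclude $d=1$. Lemma 6 holds in this dimension too. If $K\ge3$, take a score $u_y$ that lies strictly between two others. The ray from $u_y$ in the direction $w_y$ contains some $u_z$ with $z\ne y$. Then $1>L_z(u_z)\ge L_z(u_y)\ge2$, a contradiction. Hence $\kappa_1(K,c)=\infty$ for $K\ge3$. □

## C Proof of Theorem 11

*Proof.* We first check that the vectors $a_y$ exist. The balls of radius $\sigma$ about a maximal $\sigma$-separated subset of the unit sphere cover that sphere. Their projections cover the unit ball of $\mathbb R^{k-1}$, so there are at least $\sigma^{-(k-1)}=K$ of them.

Each $N_y$ is convex and positively homogeneous, so $\widehat L$ is convex. Put $M_y(u)=N_y(u-a_y)$. For $z\ne y$, we claim that
$$M_y(u)+M_z(u)\ge D_{yz}+\beta,\qquad M_y(a_y)=0,\qquad M_y(a_z)=D_{yz}+\beta.\tag{9}$$
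The inequality follows by adding the term of $M_y$ indexed by $z$ to the term of $M_z$ indexed by $y$. It also shows that the link is well defined.

For the last equality, the term indexed by $z$ has value $D_{yz}+\beta$ at $a_z$. Let $x\notin\{y,z\}$, and let $\phi$ be the angle at $a_y$ of the triangle $a_xa_ya_z$. This triangle has circumradius at most 1, so $\sin\phi\ge\sigma/2$ and $\cos\phi\le1-\sigma^2/8$. Since $\beta/D_{yx}\le\sigma^2/8$, the term indexed by $x$ has value $(1+\beta/D_{yx})D_{yz}\cos\phi\le D_{yz}$. This proves (9).

Write $p=\alpha u$ and $q=(1-\alpha)v$, with $u$ and $v$ in the unit ball. The risk at $\eta$ is $\alpha R_1(u)+(1-\alpha)R_0(v)$, where
$$R_1(u)=\sum_z\eta_zM_z(u),\qquad R_0(v)=\sum_z\eta_z\|v-a_z\|+\beta/2.$$
Its infimum is $H=\min\{\inf R_1,\inf R_0\}$. Fix a label $y$, and put $\gamma=\eta_y-\frac12$ and $V=R_0(a_y)$. By (9) and the triangle inequality,
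$$R_1(a_y)=V-\beta\gamma,\qquad R_1(u)\ge V-\beta\gamma+2\gamma M_y(u),\qquad R_0(v)\ge V+2\gamma\|v-a_y\|.$$
The target regret can be positive in two ways.

- *The link predicts $y$ and $\gamma<0$.* The target regret is at most $2|\gamma|$. Since $M_y(u)\le\beta/4$ and $H\le V$, we have $R_1(u)-H\ge\beta|\gamma|/2$. As $\alpha\ge\frac12$, the surrogate regret is at least $\beta|\gamma|/4$.
- *The link rejects and $\gamma>0$ for some $y$.* The target regret is $\gamma$, and $H\le V-\beta\gamma$. If $\alpha<\frac12$, we use $R_0(v)-H\ge\beta\gamma$. Otherwise $M_y(u)>\beta/4$, so $R_1(u)-H\ge\beta\gamma/2$. In both cases the surrogate regret is at least $\beta\gamma/4$.

Thus the target regret is at most $8/\beta$ times the surrogate regret. Since $0\le\widehat L\le9/4$, we obtain
$$\kappa_{2k+1}(K,0.5)\le18/\beta=144\,K^{3/(k-1)}.$$
Taking $k=1+\lceil3/a\rceil$ gives the upper bound on the dimension. The lower bound follows from Appendix B.6, whose lower bounds hold for every cost. □
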